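\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{With a public random signal, upstream reciprocity can sustain
cooperation in every undirected network of bounded degree}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Models of upstream reciprocity, in which help received from anybody is passed
on to anybody, mostly predict that it fails in large populations. I ask whether
this failure is forced by what such players can see and do. Each player in a
network donates either to all her neighbors or to none, learns only the total
that she receives, and errs with a fixed probability in every step. There are
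no reputations and no messages, but everybody sees a random signal that is
unrelated to behavior. I prove that, whenever the benefit exceeds the cost,
nearly full cooperation is attained in an exact sequential equilibrium on every
finite undirected network with degrees between $1$ and $k$, provided that
players are patient enough and errors are rare enough. The two thresholds
depend on $k$, the benefit, the cost, and the target level of cooperation. They
do not depend on the size or the structure of the network. Thus cooperation
needs neither a small population nor triangles, and it survives when many
errors occur somewhere in every step. The strategies are elaborate, differ
between players, and use knowledge of the network. The result concerns
equilibrium and not evolution.

\section*{Introduction}

An individual who has just been helped is often more willing to help somebody
else. This behavior, called upstream or generalized reciprocity
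\cite{NowakSigmund}, is documented in humans and rats \cite{Bartlett,Rutte}.
Its appeal as an explanation of cooperation is that it needs little
information. Nobody has to recognize a benefactor or to know a reputation.

Theory has been less favorable. Boyd and Richerson found that upstream
reciprocity on a directed cycle is stable only in small groups \cite{Boyd}, and
Nowak and Roch found that it needs the support of another mechanism
\cite{NowakRoch}. Masuda carried the Boyd--Richerson model over to networks
\cite{Masuda}. His players cannot tell which neighbor has reduced her help, and
they cannot aim a response at one neighbor. They divide the total that they
receive among their neighbors. In his computations, the discount factor needed
for stability appears to approach one as the network grows, even if triangles
are abundant; the exception is a ring lattice. For a related rule, van Doorn
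and Taborsky showed that sparse and modular networks are the favorable ones
\cite{vanDoorn}.

These results concern particular rules. They leave open whether players who see
only totals and help indiscriminately can cooperate in a large network by any
rule. If errors never occur, they can: everybody stops helping for good after
the first shortfall, as in Kandori's contagious equilibrium \cite{Kandori}.
However, a population of $N$ players with error probability $\epsilon$ produces
about $\epsilon N$ errors in every step. Punishment must then be contained.
This is difficult because a punisher harms all her neighbors, to whom she looks
like a defector.

In the present study, I show that it can be contained in equilibrium. I assume
an undirected network of bounded degree, errors in the execution of actions,
and a public random signal. For every benefit-to-cost ratio larger than one, I
construct an equilibrium with nearly full cooperation for all discount factors
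above a threshold and all error probabilities below a threshold. One pair of
thresholds serves all networks with the given degree bound.

The uniformity in the network distinguishes this result from earlier work on
repeated games. Ellison showed that contagious punishment with publicly
randomized pardons tolerates errors under random matching, but the population
is fixed before the error probability is chosen \cite{Ellison}. The closest
network model is that of Nava and Piccione, whose players also take one action
toward all neighbors \cite{Nava}. They obtain efficient equilibria even when
players are uncertain about the network. Their players observe each neighbor
separately and do not err on the equilibrium path; see also \cite{Wolitzky}.
Folk theorems for private monitoring and for anonymous matching
\cite{Horner,Sugaya,Deb} let the required patience depend on the whole game.
To my knowledge, no earlier result gives an exact, nearly efficient equilibrium
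on all networks of bounded degree at a fixed discount factor and a fixed
positive error probability.

The construction borrows three ideas. From Ellison \cite{Ellison} I take the
use of a public signal to weaken contagion until players are willing to spread
it. From belief-free equilibria \cite{Piccione,Ely} I take the idea of making a
punisher exactly indifferent. From \cite{Horner,Deb} I take communication
through actions. The new elements are a way of ending contagion after a bounded
number of steps, and a recursive way of enforcing that ending in which no
player's incentives depend on distant parts of the network.

\section*{Results}

\subsection*{Preliminary: the relaying rule on tree-like networks}

Let $b$ be the benefit of a donation, $c$ its cost, and $w$ the discount
factor. Expanding the matrix inverse in Masuda's stability condition
\cite{Masuda} as a geometric series turns it into
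\begin{equation}
\E\bigl[w^{T_i-1}\bigr]>\frac{c}{b}\quad\text{for every player } i,
\end{equation}
where $T_i$ is the first return time of the simple random walk started at $i$.
Suppose that the network is $k$-regular and has no cycle shorter than $g$. A
return in fewer than $g$ steps lifts to a return on the $k$-regular tree, on
which the return probability is $1/(k-1)$. The left-hand side is therefore at
most $1/(k-1)+w^{g-1}$. If $b/c<k-1$, no fixed $w<1$ makes this rule stable on
all such networks.

\subsection*{Model}

The players are the nodes of a finite simple undirected network. I write
$j\sim i$ if $j$ is a neighbor of $i$, and $B(i,d)$ for the set of players
within distance $d$ of $i$. The degrees satisfy $1\le k_i\le k$, where
$k\ge2$, so that $|B(i,d)|\le k^{d+1}$.

At the start of each step $t=0,1,\ldots$, all players see a fresh uniform
random number, which they can use to toss public coins. Each player then
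intends either to donate to all her neighbors or to withhold from all of them.
With probability $\epsilon\in(0,1/2)$, independently across players and steps,
she \emph{errs} and does the opposite. Let $x_i(t)=1$ if $i$ actually donates
and $x_i(t)=0$ otherwise. The word ``action'' refers to this realized value.
Player $i$ observes only $x_i(t)$ and her \emph{total}
$y_i(t)=\sum_{j\sim i}x_j(t)$. She maximizes the expectation of
$\sum_t w^t u_i(x(t))$, where
\begin{equation}
u_i(x)=b\sum_{j\sim i}x_j-c\,k_i x_i,\qquad b>c>0.
\end{equation}
The restrictions on observation and targeting are those of \cite{Masuda},
although donations are now indivisible. The network and the parameters are
known to the players.

A player's \emph{private history} consists of her actions, her totals, and the
public signals. The \emph{complete history} consists of all actions and public
signals. Every sequence of actions has positive probability, so Bayes' rule
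determines beliefs. A strategy profile is a \emph{sequential equilibrium} if
each player's strategy is optimal after each of her private histories.

\subsection*{A common pure rule cannot contain an error}

Longer memory and nonlinear responses do not by themselves remove the
difficulty at $b/c=k-1$.

\begin{proposition}
Consider the same game with $\epsilon=0$ on the infinite $k$-regular tree.
Suppose that all players use the same pure strategy, that this profile is a
Nash equilibrium, and that everybody always donates under it. If one player
withholds at $t=0$, then the expected discounted number of steps in which a
player at distance $d$ from her withholds is at least $(c/b)^d$. The sum over
all players is infinite if $b/c\le k-1$.
\end{proposition}

\begin{proof}
By symmetry, all players at distance $d$ play the same sequence $x^{(d)}$,
which is adapted to the public signals. Put
$\delta_d=\E\sum_t w^t(1-x^{(d)}(t))$, so that $\delta_0\ge1$. Play in a branch
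of the tree is determined by the public signals and by the actions of the
player to whom the branch is attached. Hence, if a player unilaterally deviates
to $x^{(d)}$, all her $k$ neighbors play $x^{(d+1)}$. She gains
$k(c\delta_d-b\delta_{d+1})$, which cannot be positive. Finally, there are
$k(k-1)^{d-1}$ players at distance $d\ge1$.
\end{proof}

\subsection*{Stability of upstream reciprocity in networks of any size}

The main result uses strategies that assign different roles to different
players.

\begin{theorem}
Let $b>c>0$, $k\ge2$, and $0<\eta<1$. There are $w_0<1$ and $\epsilon_0>0$,
depending only on $b,c,k,\eta$, with the following property. For every finite
undirected network with degrees between $1$ and $k$, every $w\in[w_0,1)$, and
every $\epsilon\in(0,\epsilon_0]$, the game with the public signal has a
sequential equilibrium in which
\[
\Pr[x_i(t)=1]\ge1-\eta\quad\text{for every player $i$ and every step $t$}.
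\]
For fixed $b,c,k$, one can take $1/(1-w_0)=O(\log^9(2/\eta))$.
\end{theorem}

I first describe the idea. Time is divided into episodes of random length,
within which withholding is contagious. If an episode could last indefinitely,
a player who had seen nothing wrong for a long time would expect distant errors
to reach her soon, and would withhold first. I therefore stop contagion after
$L$ steps. In the rare episodes that last this long, the final punishments are
carried out in turns, so that each can be checked by the neighbor who provoked
it. A player who cheats at this stage is punished by her neighbors, who become
slightly more likely to start contagion in each of many new episodes. These
episodes are enforced in the same way, and the recursion dies out because long
episodes are rare. The probability of starting contagion is centered so that
its mean is exactly the same after every history of the preceding episode. This
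removes the influence of distant players on incentives.

\subsection*{Construction of the strategies}

\subsubsection*{Parameters}

Fix $q\in(0,1)$, depending only on $b,c,k$, such that
\begin{equation}
c<qb<\frac{k}{k-1}\,c.
\label{eq:q}
\end{equation}
For a large integer $L$, put
\begin{equation}
w_0=1-L^{-9},\quad m=L^8,\quad p=\frac{q^L}{Lk^{L+3}},\quad
q_0=\frac{c}{(b-c)\sum_{s=0}^{L-1}q^s+q^L(b+c/2)}.
\label{eq:parameters}
\end{equation}
Constants in $O(\cdot)$ depend only on $b,c,k$, and those in $O_L(\cdot)$ may
also depend on $L$. None depends on the network, $w$, or $\epsilon$. I first
take $L$ large and then take $\epsilon_0$ small, so that the terms
$O_L(\epsilon)$ are smaller than any required positive function of $L$. Since
$b-c>b(1-q)$, the denominator of $q_0$ exceeds $b$. It is also $O(1)$. Hence
$q_0<q$ and $1/q_0=O(1)$.

Color the players greedily with $\chi=k^{11}$ colors so that distinct players
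of the same color are at distance greater than $10$. In particular, a player
has at most one neighbor of each color.

\subsubsection*{The calendar}

The role of each step is determined by public coins alone. The game is a
succession of \emph{root episodes}. Every episode starts with \emph{relay
steps} $1,2,\ldots,L$. After each relay step, it continues with probability
$q/w$ and otherwise ends. If it continues after step $L$, it enters its
\emph{closing}, which consists of a \emph{settlement}, an \emph{audit}, and
$M=\chi m$ \emph{openings}, in this order. The settlement and the audit have
fixed lengths $O(L)$. Each opening is one step, and $m$ openings are assigned
to each color.

The $n$th opening also serves as step $0$ of a new episode, the $n$th
\emph{child}. After all $M$ openings have been played, the children are taken
in order. Child $n$ is held with probability $\rho_n$ and skipped otherwise. If
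it is held, it is played from relay step $1$ to its end, including all its
descendants, before the next child is considered. Let $\Delta_n$ be the time
from opening $n$ to the step at which child $n$ starts if it is held.

\begin{lemma}\label{lem:calendar}
The probabilities $\rho_n$ can be chosen so that $\rho_n\E[w^{\Delta_n}]=q_0$
for every $n$. For every $t$, the probability that step $t$ is not a relay step
of a root episode is $O(L^8q^{L/2})$.
\end{lemma}

This lemma and the next two are proved in the Methods section.

\subsubsection*{Relay steps}

In an opening assigned to a color, the players of that color are the
\emph{judges}. The \emph{default} at step $0$ is that the judges donate and all
other players withhold. The default at a relay step is that everybody donates.
A root episode is treated as if it had a step $0$ with no judges and no
donations.

A player \emph{lapses} at step $s\in\{0,\ldots,L\}$ if her action differs from
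the default, whether on purpose or by error. Let $\sigma_j$ be the first step
at which $j$ lapses, with $\sigma_j=\infty$ if there is none. A player is
\emph{alarmed} if, at an earlier step of the episode, including step $0$, she
lapsed or her total differed from its default value. At a relay step, she
intends to donate if and only if she is not alarmed.

\subsubsection*{The settlement}

The settlement has three parts, with the following prescribed intentions.
\begin{enumerate}
\item For each pair $(s,r)$ with $0\le s\le L$ and $1\le r\le\chi$, in
lexicographic order, there is a \emph{report step} $R(s,r)$ followed
immediately by a \emph{rest step} $H(s,r)$. At $R(s,r)$, a player donates if
and only if she has color $r$ and did not lapse at step $s$. Player $j$ is
\emph{eligible} at $H(s,r)$ if she has a neighbor of color $r$, $\sigma_j>s$,
and she donated at all earlier rest steps of this settlement. At $H(s,r)$, she
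withholds if and only if she is eligible and her total at $R(s,r)$ was zero.
\item For each $s=0,\ldots,L$, there is a \emph{balancing step}, at which a
player donates if and only if she lapsed at step $s$.
\item There is one \emph{tuning step}. Let $U$ be its public random number.
Player $i$ donates if and only if she was a judge at step $0$, she lapsed
there, and $U\le\theta_i$. The numbers $\theta_i\in[0,1]$ are chosen later.
\end{enumerate}

\subsubsection*{The audit}

Steps $0,\ldots,L$ and the settlement steps are called \emph{recorded}. For
each recorded step $\tau$ and each color $r$, there are two audit steps. In the
first, a player $j$ intends $1-x_j(\tau)$ if she has color $r$ and $x_j(\tau)$
otherwise. In the second, every prescription is reversed.

Suppose that $i$ has a neighbor $j$ of color $r$. In the absence of errors, the
total of $i$ in the first of these steps is $y_i(\tau)+1-2x_j(\tau)$.
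Accordingly, $i$ estimates $x_j(\tau)$ to be $0$ if this total exceeds
$y_i(\tau)$, and $1$ otherwise. Let $Z_i$ be the array of her neighbors'
actions at the recorded steps, and let $\hat Z_i$ be her estimate of it.

Player $i$ also knows the parity of her prescribed total at each audit step. If
she has $a\in\{0,1\}$ neighbors of color $r$, it is the parity of
$y_i(\tau)+a$ in the first step and of $k_i+y_i(\tau)+a$ in the second. The
observed parity is \emph{wrong} exactly when an odd number of her neighbors
depart from their prescriptions. Errors cause this with probability
$\nu_i=[1-(1-2\epsilon)^{k_i}]/2$.

\subsubsection*{Scores and openings}

Define $f_i(Z_i)$ as a sum of terms over the neighbors $j$ of $i$ and the
settlement steps $\tau$. Unless $\tau$ is a rest step at which $j$ is eligible,
the prescription for $j$ is determined by $U$ and by her own earlier recorded
actions, and the term is
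\begin{equation}
L^4\bigl(\one[\text{$x_j(\tau)$ differs from its prescription}]-\epsilon\bigr).
\label{eq:plain}
\end{equation}
If $\tau=H(s,r)$ and $j$ is eligible, the term is zero unless $i$ has color
$r$. In that case it is
\begin{equation}
L^3\alpha(1-\beta-\epsilon)+L^2(1-\alpha)(\beta-\mu_j),
\label{eq:rest}
\end{equation}
where $\alpha=x_i(R(s,r))$, $\beta=x_j(H(s,r))$, and
$\mu_j=\epsilon+(1-2\epsilon)[1-(1-\epsilon)^{k_j-1}]$. Here $U$ and the
actions of $i$ are regarded as parameters, which $i$ knows.

Player $i$ observes $\hat Z_i$ and not $Z_i$. Let $\Pi(Z,Z')$ be the
probability that the audit produces the estimate $Z'$ when $Z_i=Z$. The
estimate is correct if no neighbor errs during the audit. Hence
$\|\Pi-I\|_\infty=O(L\epsilon)$ in the maximum row-sum norm, and $\Pi$ is
invertible. Put $\tilde f_i=\Pi^{-1}f_i$. The \emph{score} computed by $i$ is
\begin{equation}
S_i=\tilde f_i(\hat Z_i)+L^6\sum_{\text{audit steps}}
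\bigl(\one[\text{the parity seen by $i$ is wrong}]-\nu_i\bigr).
\label{eq:score}
\end{equation}
In each of the $m$ openings of her color, $i$ intends to withhold with
probability
\begin{equation}
p+S_i/m,
\label{eq:launch}
\end{equation}
using an independent private coin each time. In the other openings, she intends
to withhold.

This completes the construction. The strategies depend on past actions and
never on past intentions. Moreover, play in a child and its descendants depends
on earlier play only through the actions at its step $0$.

\begin{lemma}\label{lem:score}
For any choice of the $\theta_i$, the following hold.
\begin{enumerate}
\item[(a)] $\tilde f_i=O(L^5)$ and $-O_L(\epsilon)\le S_i\le O(L^7)$. If nobody
in $B(i,2)$ errs during the settlement or the audit, then $S_i=O_L(\epsilon)$.
\item[(b)] Given the complete history before the audit, $\E S_i=f_i(Z_i)$. A
term \eqref{eq:plain} has mean zero given the complete history before its step.
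A term \eqref{eq:rest} has mean zero given the complete history before
$R(s,r)$.
\item[(c)] Given $U$ and the complete history before the closing, $\E S_i=0$.
Moreover, $S_i$ and all observations of $i$ during the settlement and the audit
are then determined by the errors made in $B(i,2)$ during these steps.
\end{enumerate}
\end{lemma}

By (a), the number \eqref{eq:launch} lies between $p/2$ and $O(1/L)$, so it is
a probability.

The \emph{reference distribution} of an opening is the one under which actions
are independent, each judge lapses with probability
$\bar p=\epsilon+(1-2\epsilon)p$, and each other player lapses with probability
$\epsilon$. A judge is \emph{near} player $\ell$ if she belongs to $B(\ell,5)$.
An opening has at most one judge near $\ell$, who may be $\ell$ herself.

\begin{lemma}\label{lem:opening}
For any choice of the $\theta_i$, any opening, and any player $\ell$, the
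following hold.
\begin{enumerate}
\item[(a)] Given the complete history before the closing, the actions in the
opening have the reference distribution.
\item[(b)] Given the private history of $\ell$ at any time during the closing
before the opening is played, these actions are still independent. All of them,
except that of the judge near $\ell$, have their reference probabilities.
\item[(c)] Let $\mathcal I$ be the private history of $\ell$ at the start of
the opening or of a relay step of the corresponding child, with her actions and
totals at steps $0,\ldots,L$ of that child deleted. Given $\mathcal I$, the
probability that somebody in $B(\ell,L+2)$ lapses in the opening is $O(1/L)$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of the theorem}

Fix a player $\ell$ and a private history. Let $G$ be her expected payoff from
the current step onward if her current action is $1$, minus that if it is $0$,
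when everybody follows the strategies afterward. Payoffs are discounted to the
current step. Intending to donate rather than to withhold gains
$(1-2\epsilon)G$. A player who has deviated on purpose holds the same beliefs
as one who took the same actions by error. By the one-shot deviation principle
\cite{Mailath}, it therefore suffices to show that $G\ge0$ when donation is
prescribed, $G\le0$ when withholding is prescribed, and $G=0$ when $\ell$
randomizes.

An action affects only the current episode and its descendants. An action in an
opening affects only that step and the corresponding child with its
descendants. All other payoffs cancel in $G$.

\subsubsection*{The payoff from an episode}

Imagine that all $L$ relay steps are played, whether or not the public coins
let them count. Define
\begin{equation}
z_j=\begin{cases}0&\text{if }\min_{i\sim j}\sigma_i<\sigma_j,\\
1&\text{otherwise.}\end{cases}
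\label{eq:z}
\end{equation}
Note that $z_j$ is determined at the first step at which anybody in $B(j,1)$
lapses. Let $h_j=\theta_j$ if $j$ is a judge who lapsed at step $0$, and
$h_j=0$ otherwise.

Suppose that there are no errors in the settlement and the audit. Then $j$
donates exactly $L+1$ times in the report and balancing steps together, and
once in each pair of audit steps. She withholds at exactly $1-z_j$ rest steps,
and donates at the tuning step with probability $h_j$. Her expected number of
donations is thus a constant plus $z_j+h_j$. Discounting changes the payoff
from these $O(L)$ steps by $O(L^2(1-w))$, and errors change its expectation by
$O_L(\epsilon)$. By Lemma~\ref{lem:opening}(a), the expected payoff from the
openings and the children does not depend at all on the actions at steps
$0,\ldots,L$. Given these actions, the value to $\ell$ of the closing and the
descendants, discounted to the start of the closing, is therefore
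\begin{equation}
C_\ell+u_\ell(z)+u_\ell(h)+O(1/L).
\label{eq:closing}
\end{equation}
Here $C_\ell$ does not depend on the actions, and the remainder comes only from
payoffs received during the settlement and the audit.

I regard $z$ as the action profile $x(L+1)$ of a fictitious last step and put
\begin{equation}
W_\ell(s)=\sum_{v=s}^{L+1}q^{v-s}u_\ell(x(v)).
\end{equation}
Then $W_\ell(s)=O(1)$. It depends only on the lapses at step $0$ and the errors
at relay steps within $B(\ell,L+2)$. Each continuation of the episode has
probability $q/w$ and is discounted by $w$. Hence, at relay step $s$,
\begin{equation}
G=\E[W_\ell(s)\mid x_\ell(s)=1]-\E[W_\ell(s)\mid x_\ell(s)=0]+O(1/L).
\label{eq:Grelay}
\end{equation}
By Lemma~\ref{lem:calendar}, the value to $\ell$ of an opening with actions
$x$, together with its child and the child's descendants, is
\begin{equation}
\Phi_\ell(x)=u_\ell(x)+q_0\E[W_\ell(1)\mid x(0)=x]
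+q_0q^L\bigl[C_\ell+u_\ell(h)+O(1/L)\bigr].
\label{eq:Phi}
\end{equation}

\subsubsection*{Incentives in the openings}

For a judge $i$, let $D_{\ell i}$ be the mean of $\Phi_\ell$ when $i$ donates
minus its mean when $i$ withholds, the other actions having the reference
distribution. By Eq.~\eqref{eq:Phi}, $D_{\ell i}=O(1)$. Consider the event that
a player in $B(\ell,L+2)$ other than $i$ lapses at step $0$, or that a player
in this ball errs at a relay step. Its probability is at most
$k^{L+3}p+O_L(\epsilon)=O(q^L/L)$. I compute outside this event.

If $i$ donates, then $W_\ell(1)=k_\ell(b-c)\sum_{s=0}^Lq^s$ and $u_\ell(h)=0$.
If $i$ withholds, she and all her neighbors are alarmed from step $1$ on. For
$\ell=i$, the relay payoffs are then zero, $z_i=1$, $z_j=0$ for $j\sim i$, and
$u_i(h)=-ck_i\theta_i$. By the definition of $q_0$,
\begin{align}
D_{ii}&=-ck_i+q_0k_i\Bigl[(b-c)\sum_{s=0}^Lq^s+q^Lc(1+\theta_i)\Bigr]
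+O(q^L/L)\notag\\
&=q_0q^Lck_i\bigl(\theta_i-\tfrac12\bigr)+O(q^L/L).
\end{align}
This is negative at $\theta_i=0$ and positive at $\theta_i=1$. The exact value
of $D_{ii}$ is an affine function of $\theta_i$ and involves no other
$\theta_j$, because $C_i$ cancels and no neighbor of $i$ is a judge. I choose
$\theta_i$ so that $D_{ii}=0$. By Lemma~\ref{lem:opening}(b), a judge $i$ then
has $G=D_{ii}=0$ after every private history, as required.

If $\ell\sim i$ and $i$ withholds, then $\ell$ loses $b$ in the opening. She
receives at most $k_\ell-1$ donations at step $1$ and none at later relay
steps. Thus $W_\ell(1)\le b(k_\ell-1)+O(q^L)$, whereas
$W_\ell(1)\ge bk_\ell(1-q^{L+1})$ if $i$ donates. Consequently,
\begin{equation}
D_{\ell i}\ge b/2\qquad(\ell\sim i).
\label{eq:harm}
\end{equation}

Now let $\ell$ be a player who is not a judge in the current opening. By
Lemma~\ref{lem:opening}(c), she assigns probability $1-O(1/L)$ to the event
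that nobody else in $B(\ell,L+2)$ lapses in it and nobody in this ball errs at
the relay steps of the child. On this event, withholding gives $W_\ell(1)>0$.
Donating costs $ck_\ell$ and alarms her and all her neighbors, which gives
$W_\ell(1)=-q^Lck_\ell$. Her action does not affect $h$. Hence
$G\le-c+O(1/L)<0$.

\subsubsection*{Incentives of a player who is not alarmed}

Suppose that $\ell$ is not alarmed at relay step $s$. Let $Q$ be the event that
nobody in $B(\ell,L+2)$ lapses at step $0$ or errs at a relay step, except
possibly $\ell$ at step $s$. Given her information $\mathcal I$ from outside
the episode, $\Pr[Q\mid\mathcal I]=1-O(1/L)$. This follows from
Lemma~\ref{lem:opening}(c) for a child and is immediate for a root episode.
The event $Q$ implies everything that $\ell$ has observed within the episode.
Conditioning on these observations can therefore only increase its probability.

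On $Q$, if $\ell$ donates, then she and her neighbors donate at all steps
through $L+1$. If she withholds, then she withholds at steps $s,\ldots,L$, her
neighbors withhold at steps $s+1,\ldots,L+1$, and $z_\ell=1$. The difference in
$W_\ell(s)$ is
\begin{equation}
k_\ell(qb-c)\sum_{v=0}^{L-s}q^v\ \ge\ qb-c.
\end{equation}
By Eqs.~\eqref{eq:q} and \eqref{eq:Grelay}, $G\ge qb-c-O(1/L)>0$.

\subsubsection*{Incentives of an alarmed player}

Suppose that $\ell$ is alarmed at relay step $s$. Fix any complete history
consistent with her private history. With probability $1-O_L(\epsilon)$, no
error occurs in $B(\ell,L+2)$ at relay steps $s,\ldots,L$, apart from a
possible error in her current action. Assume this, and compare her two actions
at step $s$. In both cases she withholds at all later relay steps, so her
neighbors withhold at all relay steps from $s+2$ on. I claim that
\begin{enumerate}
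\item[(i)] $z_\ell$ is the same in both cases;
\item[(ii)] the actions of each neighbor at steps $s,\ldots,L+1$ differ at most
at step $s+1$;
\item[(iii)] for at least one neighbor, they do not differ at all.
\end{enumerate}

First suppose that $\ell$ lapsed before step $s$. Then $z_j$ is already
determined for every $j\in B(\ell,1)$. A neighbor $j$ can fail to be alarmed
only if the lapse of $\ell$ occurred at step $0$ and was offset in the total of
$j$ by the lapse of another neighbor of $j$. That player is alarmed and
withholds at step $s$. So, if $s<L$, every neighbor withholds at step $s+1$ in
both cases. This proves (i)--(iii).

Otherwise, $\ell$ was alarmed by her total, so some neighbor $j_0$ lapsed
before step $s$. Then $z_\ell$ and $z_{j_0}$ are determined and $j_0$ is
alarmed, which proves (i) and (iii). For (ii), it remains to show that $z_j$ is
the same in both cases when $j\sim\ell$ and $s<L$. This is clear if somebody in
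$B(j,1)$ lapsed before step $s$. If nobody did, then $j$ is not alarmed. As she
makes no error, she can lapse only after one of her neighbors has lapsed. Since
$\ell$ lapses by step $s+1\le L$, we have $z_j=0$ in both cases.

By the claim, donating changes $W_\ell(s)$ by at most $qb(k_\ell-1)-ck_\ell$.
This expression increases with $k_\ell$. Equations~\eqref{eq:q} and
\eqref{eq:Grelay} give
\begin{equation}
G\le qb(k-1)-ck+O(1/L)<0.
\end{equation}

\subsubsection*{Incentives in the settlement and the audit}

The payoffs received during the settlement and the audit total $O(L)$. By
Lemma~\ref{lem:opening}(b), the expected value to $\ell$ of an opening and its
child is a constant if no judge is near her. If $i$ is the near judge, it is a
constant minus $D_{\ell i}$ times the probability that $i$ lapses. This
probability is $\bar p+(1-2\epsilon)\E[S_i]/m$. Each player judges $m$
openings, and the discount factor across the closing is at least $1/2$. Hence,
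at any step $\tau$ of the settlement or the audit,
\begin{equation}
G=-\sum_{i\in B(\ell,5)}\kappa_i
\bigl(\E[S_i\mid x_\ell(\tau)=1]-\E[S_i\mid x_\ell(\tau)=0]\bigr)+O(L),
\label{eq:Gclosing}
\end{equation}
where $\kappa_i$ is $D_{\ell i}$ times a number in $[1/4,1]$. Thus
$\kappa_i=O(1)$, and $\kappa_i\ge b/8$ for $i\sim\ell$ by Eq.~\eqref{eq:harm}.

If $\tau$ is an audit step, the action of $\ell$ affects only the scores of her
neighbors. For each neighbor $i$, a departure from the prescription raises the
probability of a wrong parity at $\tau$ by $(1-2\epsilon)^{k_i-1}\ge1/2$. It
leaves the other parities unchanged, and changes $\tilde f_i(\hat Z_i)$ by
$O(L^5)$. So it raises $\E S_i$ by at least $L^6/2-O(L^5)$, and it is
unprofitable by Eq.~\eqref{eq:Gclosing}.

If $\tau$ is a settlement step, Lemma~\ref{lem:score}(b) allows us to replace
$S_i$ by $f_i(Z_i)$. The action of $\ell$ does not affect the terms for earlier
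steps, or the terms for step $\tau$ that concern other players. The terms for
later steps have mean zero after either action, with one exception: if $\tau$
is a report step, the terms \eqref{eq:rest} for the next step may contribute
$O(L^3)$. There are two cases.

Suppose that $\tau$ is not a rest step at which $\ell$ is eligible. A departure
then raises the term \eqref{eq:plain} concerning $\ell$ by $L^4$ at each of her
neighbors. It loses at least $bL^4/8-O(L^3)>0$.

Suppose that $\tau=H(s,r)$ and $\ell$ is eligible. Let $i$ be her neighbor of
color $r$, and let $\pi$ be the probability, given her private history, that
$i$ donated at $R(s,r)$. By Eq.~\eqref{eq:rest},
\begin{equation}
G=\kappa_i\bigl[L^3\pi-L^2(1-\pi)\bigr]+O(L).
\end{equation}
If her total at $R(s,r)$ was zero, then $\pi=0$ and $G<0$. Suppose that it was
$y\ge1$. Given the complete history before $R(s,r)$, her neighbors act
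independently at that step. Player $i$ donates with probability $\epsilon$ or
$1-\epsilon$, and each other neighbor donates with probability $\epsilon$.
Given also the total, the probability that $i$ donated is $y/k_\ell$ in the
first case, by symmetry, and no smaller in the second. Averaging over complete
histories gives $\pi\ge1/k$, so $G>0$. In both situations, $G$ has the
prescribed sign. The strategies therefore form a sequential equilibrium.

\subsubsection*{The level of cooperation}

At a relay step of a root episode, $i$ donates unless somebody in $B(i,L)$ has
erred in that episode. By Lemma~\ref{lem:calendar},
\begin{equation}
\Pr[x_i(t)=0]\le O(L^8q^{L/2})+O_L(\epsilon).
\end{equation}
All the preceding requirements on $L$ involve only $b,c,k$. Some
$L=O(\log(2/\eta))$ meets them and makes the first term at most $\eta/2$. I
then choose $\epsilon_0$ to meet the preceding requirements and to make the
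second term at most $\eta/2$. Since $1/(1-w_0)=L^9$, the theorem follows. \qed

\section*{Discussion}

Two restrictions define the network model of upstream reciprocity in
\cite{Masuda}: players see only the total help that they receive, and they
cannot choose whom to help. With a public signal, these restrictions place no
limit on the size of a cooperative population in undirected networks of bounded
degree. They also create no need for clustering. The same discount factor and
error probability work for lattices rich in triangles, for random regular
graphs, and for networks without short cycles, and the benefit need only exceed
the cost. An impossibility result for these networks must therefore use a
further restriction, such as a limit on the complexity of behavior or the
absence of a shared signal.

The theorem does not contradict the results for simple rules. Almost all the
time, my players do follow a simple rule: they help until they notice a
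shortfall, and they forgive on a public cue. However, the rare closings that
make this rule optimal are complicated. In them, players reconstruct from
totals what each neighbor did, so an element of direct reciprocity arises
although it is not built into the observations. The constants are far too large
for empirical use. Judges are exactly indifferent, so the equilibrium is not
strict, and I make no claim that selection or learning would reach it. Errors
of perception are not covered.

The assumptions on the network have clear roles. On the directed cycle of
\cite{Boyd}, a player's action cannot affect her receipts until $N-1$ steps
later, so the required patience must grow with $N$. If degrees are unbounded,
one player's action can be lost in the noise of her neighbors' totals, which is
a known obstacle to cooperation \cite{Fudenberg}. In particular, the theorem
gives no thresholds that are uniform over growing scale-free networks.

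The public signal is essential to the proof, because it keeps the expected
number of children of an episode below one. It cannot simply be generated
locally: on tree-like networks such as random regular graphs, local
communication cannot make almost all pairs of neighbors agree on a fair coin
\cite{Hutchcroft}. Whether the theorem holds without the signal remains open.

\section*{Methods}

\subsection*{Proof of Lemma~\ref{lem:calendar}}

Let $\rho\in[0,1]^M$ be arbitrary. For large $L$ we have $q/w\le\sqrt q$, so an
episode reaches its closing with probability at most $q^{L/2}$. Its relay steps
and closing have expected length $O(1)$, and the expected number of its
children is at most $Mq^{L/2}\le1/2$. Summing over generations shows that an
episode with all its descendants has expected length $O(1)$. Given that the
closing is reached, the closing and the descendants have expected length
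$O(L^8)$.

It follows that $\E\Delta_n=O(L^8)$ and
\[
\omega_n(\rho):=\E[w^{\Delta_n}]\ge1-(1-w)\E\Delta_n\ge1-O(1/L)\ge q>q_0.
\]
Each probability $\Pr[\Delta_n=t]$ is a polynomial in $\rho$, and the series
$\sum_tw^t\Pr[\Delta_n=t]$ converges uniformly. Thus
$\rho\mapsto(q_0/\omega_n(\rho))_n$ is a continuous map of $[0,1]^M$ into
itself. Brouwer's theorem gives a fixed point, which proves the first
assertion.

Let $a_v$ be the probability that, $v$ steps after its start, a root episode is
in its closing or in a descendant. The estimates above give
$\sum_va_v=O(L^8q^{L/2})$. The probability in the second assertion is
\[
\sum_{v\le t}\Pr[\text{a root episode starts at }t-v]\,a_v\le\sum_va_v.
\]
This proves the second assertion. \qed

\subsection*{Proof of Lemma~\ref{lem:score}}

(a) The function $f_i$ has $O(L)$ terms, each between $-O_L(\epsilon)$ and
$L^4$. Since $\|\Pi^{-1}-I\|_\infty=O(L\epsilon)$, we have
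$\|\tilde f_i-f_i\|_\infty=O_L(\epsilon)$. The sum in Eq.~\eqref{eq:score} has
$O(L)$ terms. These facts give the bounds. Suppose that nobody in $B(i,2)$ errs
during the settlement or the audit. Then the indicators in
Eqs.~\eqref{eq:plain} and \eqref{eq:score} vanish, $\beta=\alpha$ in
Eq.~\eqref{eq:rest}, and $\hat Z_i=Z_i$. Hence $S_i=O_L(\epsilon)$.

(b) Given the complete history before the audit, the mean of
$\tilde f_i(\hat Z_i)$ is $(\Pi\tilde f_i)(Z_i)=f_i(Z_i)$, and each parity term
has mean zero. The indicator in Eq.~\eqref{eq:plain} is that of an error by
$j$, and has mean $\epsilon$. For Eq.~\eqref{eq:rest}, note that eligibility is
determined before $R(s,r)$, and condition also on $\alpha$. If $\alpha=1$, then
$j$ has a positive total and intends to donate, so $\E[1-\beta]=\epsilon$. If
$\alpha=0$, she intends to donate exactly when one of her other $k_j-1$
neighbors errs at $R(s,r)$, so $\E\beta=\mu_j$.

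(c) The computation in (b) holds for each value of $U$ and gives $\E S_i=0$.
Given $U$ and the complete history before the closing, a player's actions at
report, balancing, and tuning steps depend only on her own errors. Her actions
at rest steps depend on her own errors and on her neighbors' actions at report
steps. Her actions at audit steps depend on her recorded actions and her own
errors. All these actions of $j$ are thus determined by the errors in $B(j,1)$.
The observations and the score of $i$ are determined by the actions in
$B(i,1)$. \qed

\subsection*{Proof of Lemma~\ref{lem:opening}}

Condition on the complete history before the closing and on $U$. By
Lemma~\ref{lem:score}(c), the action of judge $i$ in the opening is a function
of the settlement and audit errors in $B(i,2)$ and of her private coin and
error in that opening. She lapses with probability
$\bar p+(1-2\epsilon)\E[S_i]/m=\bar p$. The action of any other player is a
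function of her own error in the opening. These sets of independent variables
are disjoint, because judges are more than $10$ apart. This proves (a).

The observations of $\ell$ in the closing before this opening depend only on
the settlement and audit errors in $B(\ell,3)$ and on coins and errors in
earlier openings. If judge $i$ is not near $\ell$, then $B(i,2)$ is disjoint
from $B(\ell,3)$. Hence the actions of all players other than the near judge
are jointly independent of the pair consisting of these observations and the
action of the near judge. Their joint distribution is the reference one for
every value of the variables on which we conditioned. This proves (b).

For (c), the private coins and errors in the given opening are independent of
$\mathcal I$ and of the scores, because they affect nothing outside that
opening, the corresponding child, and its descendants. Given $\mathcal I$, a
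player who is not a judge therefore lapses with probability $\epsilon$, and a
judge $i$ lapses with probability
\begin{equation}
\bar p+(1-2\epsilon)\E[S_i\mid\mathcal I]/m.
\label{eq:posterior}
\end{equation}
For the near judge, this is $O(1/L)$ by Lemma~\ref{lem:score}(a).

Let $i$ be a judge who is not near $\ell$. Player $\ell$ may have learned about
$S_i$ from contagion in earlier children, and I bound what she can learn. Let
$e$ be the array of settlement and audit errors in $B(i,2)$. Condition on the
complete history before the closing, on $U$, on the settlement and audit errors
outside $B(i,2)$, and on the actions of all players in all the other openings
of this closing. Given these variables, $\mathcal I$ is independent of $e$.
Indeed, they determine the part of $\mathcal I$ observed up to the end of the
closing, and earlier children depend on previous play only through their
openings.

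The array $e$ affects only the scores of players in $B(i,4)$. The likelihood of
the actions in the other openings thus depends on $e$ through at most $mk^5$
factors. Each factor lies in $[p/2,1]$, because the probability
\eqref{eq:launch} lies in $[p/2,1/2]$. The prior probability that $e$ contains
an error is $O(L\epsilon)$. By Bayes' rule, the conditional probability is at
most
\[
(2/p)^{mk^5}\,O(L\epsilon)=O_L(\epsilon).
\]
Averaging gives the same bound conditionally on $\mathcal I$.
Lemma~\ref{lem:score}(a) now gives $\E[S_i\mid\mathcal I]=O_L(\epsilon)$, so
the probability \eqref{eq:posterior} is $p+O_L(\epsilon)$. A union bound over
$B(\ell,L+2)$ gives $O(1/L)+k^{L+3}[p+O_L(\epsilon)]=O(1/L)$. \qed

\end{document}
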